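# Marginal Singularity, and the Price of Learning That Target Labels Are Not Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate-shift, the transfer-exponent $\gamma$ of Kpotufe and Martinet determines when labeling a pool of target points improves on a labeled source sample. The answer also depends on the smoothness of the problem, which the learner does not know. We ask how many target labels a rate-optimal learner must request *when those labels are of no use*, and we find the exact exponent of this cost.

If the noise condition allows ties, nearly the whole pool must be labeled, all the way up to the known no-query threshold of $k$-$2k$ covers. If ties are excluded, the cost drops polynomially, to the larger of two explicit terms. One is the cost of finding holes in the source, and it vanishes given enough *unlabeled* source data. The other is the cost of finding oscillations that source labels cannot detect. For smoothness $\alpha$ and dimension $d$, it vanishes at all sample sizes exactly when $\gamma\le d(2\alpha+d)/(4\alpha)$. A single procedure attains these bounds without knowing any distributional parameter.

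## 1. Introduction

A practitioner has $n_P$ labeled points from a source $P$ and a pool of $n$ unlabeled points from a target $Q$. Labeling the pool is expensive, so she would like to do it only if it will give a better classifier.

Kpotufe and Martinet [9] determined when it will. Suppose the regression function is $\alpha$-Hölder, the target has dimension $d$, and $P$ gives balls of radius $r$ at least a fraction of order $r^\gamma$ of their $Q$-mass. Then the pool does not improve the minimax rate once
$$n_P\gg n^{1+\gamma/(2\alpha+d)}.$$
They also gave an adaptive procedure, built on the $k$-$2k$ covers of Berlind and Urner [3], that requests no labels once
$$n_P\gg n^{1+\gamma/d}.$$

The two thresholds differ by a power of $n$. Between them, target labels are redundant, yet the procedure may request nearly all of them. An oracle that knew $\alpha$ and $\gamma$ would request none. We ask whether the gap belongs to the procedure or to the problem: *how many target labels does it take to find out that target labels are not needed?*

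Before stopping, a learner must rule out rougher problems on which the pool would have helped. The source may be far too sparse to learn such a problem and still be large enough to detect one. Target labels are needed for the rough problems that the source cannot even detect.

### Detailed Results and Related Work

Take $\alpha=d=\gamma=1$ and $n_P=n^{3/2}$, so that target labels are redundant. Our results give the following label costs, up to factors $n^{o(1)}$.

| Setting | Labels necessary and sufficient |
|---|---|
| Noise condition with ties, as in [9] | $n$ |
| Noise condition without ties | $n^{1/4}$ |
| Without ties, given $n^{2.01}$ unlabeled source points | none |

The cover procedure of [9] requests $n^{1-o(1)}$ labels in the worst case in all three rows. The last row also shows a use for unlabeled source data, which by [9] cannot improve the minimax rate.

Later work on nonparametric covariate-shift has refined the transfer-exponent or the smoothness assumptions [5, 12, 14, 16], but takes the labeled sample as given. Hanneke and Kpotufe [7] show that, for a fixed VC class, sampling costs can be nearly minimized without knowing the discrepancy between $P$ and $Q$. Our lower-bounds show that unknown smoothness carries a polynomial price. Blum and Hu [4] estimate from a few queries how well $k$-NN would do on a fully labeled pool. They have no source sample, but our target test is in the same spirit. That ties affect the gains of active learning was discovered by Kpotufe, Yuan and Zhao [10].

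We use several classical ideas. The basic obstruction is the one that prevents adaptive confidence intervals [11]. Our source test estimates the squared error of a pilot estimate, as in [13]. The lower-bounds modify the grid constructions of [1, 9], and use random signs [8] and moment matching of the kind used in support estimation [15].

### Paper Outline

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the lower and upper-bounds.

## 2. Preliminaries

### 2.1 Basic Distributional Setting

Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most $1$, with closed balls $B(x,r)$. A *problem* is a pair of distributions $(P,Q)$ on $\mathcal X\times\{0,1\}$ with a common regression function $\eta(x)=\mathbb E[Y\mid X=x]$. Write $\mathcal X_Q$ for the support of $Q_X$, and set $g=|\eta-1/2|$ and $h^*=\mathbf 1\{\eta\ge1/2\}$. The excess error of a classifier $h$ is
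$$\mathcal E_Q(h)=2\,\mathbb E_Q\big[g(X)\mathbf 1\{h(X)\ne h^*(X)\}\big].$$

**Definition 1 (Transfer classes).** Let $\alpha\in(0,1]$, $d\ge1$, $\beta\in[0,d/\alpha]$, $\gamma\in[0,\infty]$ and $C\ge1$. The class $\mathcal T(\alpha,\beta,\gamma,d,C)$ consists of the problems satisfying the following for all $r,u\in(0,1]$.

- **(H)** $|\eta(x)-\eta(x')|\le C\rho(x,x')^\alpha$ for all $x,x'$.
- **(R)** $C^{-1}r^d\le Q_X(B(x,r))\le Cr^d$ for all $x\in\mathcal X_Q$.
- **(T)** $P_X(B(x,r))\ge C^{-1}r^\gamma Q_X(B(x,r))$ for $Q_X$-almost all $x$. This is void if $\gamma=\infty$.
- **(N)** $Q_X(g\le u)\le Cu^\beta$.

The larger class $\mathcal T^{\rm tie}$ allows *ties*: it replaces (N) by $Q_X(0<g\le u)\le Cu^\beta$.

Thus $\mathcal T^{\rm tie}$ is the regime (DM) of [9], together with the upper mass bound that [9] assumes for its no-query threshold. The two classes coincide when $\beta=0$.

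### 2.2 Learners and Adaptivity

A learner receives three independent samples:

- a pool of $n$ points from $Q_X$;
- $n_P\asymp n^\kappa$ labeled points from $P$;
- $n_U\asymp n^\nu$ unlabeled points from $P_X$.

Here $0<\kappa\le\nu\le\infty$ are fixed and $\kappa$ is finite. The case $\nu=\infty$ means that $P_X$ is known. The case $\nu=\kappa$ covers having no unlabeled source data, since one can discard half of the source labels.

The learner, which may be randomized, requests labels of pool points sequentially and then returns a classifier $\hat h$. Let $L$ be the number of labels requested. Define
$$\delta_P=n_P^{-\alpha/(2\alpha+d+\gamma)},\qquad \delta_Q=n^{-\alpha/(2\alpha+d)}.$$
With the whole pool labeled, the minimax rate of [9] is of order $(\delta_P\wedge\delta_Q)^{1+\beta}$.

**Definition 2 (Adaptivity).** Let $\bar\beta\in[0,\infty]$. A learner is **$\bar\beta$-adaptive** if, on every class $\mathcal T$ with $\beta\le\bar\beta$,
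$$\sup_{(P,Q)}\mathbb E\,\mathcal E_Q(\hat h)\le n^{o(1)}(\delta_P\wedge\delta_Q)^{1+\beta}.$$
It is **tie-adaptive** if this holds on every class $\mathcal T^{\rm tie}$.

We call target labels **redundant** for a class if $\kappa>\kappa_0:=1+\gamma/(2\alpha+d)$. In that case $\delta_P$ is smaller than $\delta_Q$ by a power of $n$.

Throughout, $n$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ depend only on fixed parameters.

### 2.3 The Label Exponent

**Definition 3.** Suppose $\kappa>\kappa_0$. Let $b=\bar\beta\wedge(d/\alpha)$ and
$$A=\frac12+\frac\gamma d-\kappa,\qquad D=\frac\gamma d-\frac12-\frac b4 .$$
The **label exponent** is $\Lambda=\max(\Lambda_1,\Lambda_2)$, where
$$\Lambda_1=1-\frac{\nu d}{d+\gamma},\qquad \Lambda_2=\begin{cases}A/D&\text{if }A>0,\\0&\text{otherwise.}\end{cases}$$

If $\gamma=0$, then $\Lambda=0$. If $\gamma>0$, put $s^*=1-(\kappa-1)d/\gamma$. The condition $\kappa>\kappa_0$ says that $s^*<2\alpha/(2\alpha+d)$. Since $b\le d/\alpha$,
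$$Ds^*-A=\tfrac12\big(1-(1+b/2)s^*\big)>0. \tag{2.1}$$
If $A>0$, then $s^*=(d/\gamma)(A+1/2)>0$, so (2.1) gives $D>0$ and $\Lambda_2<s^*$. Also $\Lambda_1\le\gamma s^*/(d+\gamma)$, because $\nu\ge\kappa$. Hence
$$\Lambda>0\quad\Longrightarrow\quad\Lambda<s^*<\frac{2\alpha}{2\alpha+d}. \tag{2.2}$$

## 3. Results Overview

### 3.1 Lower-Bounds

In this subsection $d$ is an integer and $\mathcal X=[0,1]^d$ with the sup norm. The learner may be given $Q_X$.

**Theorem 1 (With ties).** *Let $\gamma<\infty$ and $\kappa<1+\gamma/d$. There is $C=C(d,\gamma)$ such that the following holds for every tie-adaptive learner, every $\zeta>0$ and all large $n$. Some problem with $\eta\equiv1/2$ that satisfies (R) and (T) has*
$$\mathbb E L\ge n^{1-\zeta}.$$
*This holds even if $P_X$ is known.*

These problems lie in $\mathcal T^{\rm tie}(\alpha,\beta,\gamma,d,C)$ for every $\alpha$ and $\beta$. So, for the classes of [9], the no-query exponent $1+\gamma/d$ cannot be improved, and no adaptive learner can request labels only when they are beneficial.

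**Theorem 2 (Without ties).** *Fix $\alpha,\gamma,d,\bar\beta$ with $\kappa>\kappa_0$ and $\Lambda>0$. There is $C$ such that, for every $\bar\beta$-adaptive learner, every $\beta\le b$ and every $\zeta>0$,*
$$\sup_{\mathcal T(\alpha,\beta,\gamma,d,C)}\mathbb P\big(L>n^{\Lambda-\zeta}\big)\to1 .$$

### 3.2 Adaptive Upper-Bounds

Here $\mathcal X$ is arbitrary. Let $\ell=\lceil\log n\rceil$. We write *w.h.p.* for a probability of at least $1-n^{O(1)}e^{-c\ell^2}$, for some $c>0$, uniformly over the class.

**Theorem 3.** *Algorithm 1 below, whose only parameter is $\bar\beta$, satisfies the following on every class $\mathcal T(\alpha,\beta,\gamma,d,C)$ with $\beta\le\bar\beta$.*

- *(Classification rates)* $\ \mathbb E\,\mathcal E_Q(\hat h)\lesssim\big(\ell^2(\delta_P\wedge\delta_Q)\big)^{1+\beta}$.
- *(Labeling complexity) If $\kappa>\kappa_0$, then $L\lesssim\ell^4n^\Lambda$ w.h.p. If moreover $\kappa\ge\frac12+\frac\gamma d$ and $\nu>1+\frac\gamma d$, then $L=0$ w.h.p.*

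Theorems 2 and 3 show that $\Lambda$ is the exact exponent. With $\bar\beta=\infty$ the algorithm has no parameter at all. Comparing $\kappa_0$ with $\frac12+\frac\gamma d$ gives a threshold in $\gamma$.

**Corollary 1.** *In the setting of Section 3.1, let $P_X$ be known. A $\bar\beta$-adaptive learner can avoid all requests, for every $\kappa$ at which labels are redundant, if and only if*
$$\gamma\le\frac{d(2\alpha+d)}{4\alpha}.$$

**Remark 1 (Comparison with covers).** The cover procedure is tie-adaptive [9, Theorem 4], and its requests depend only on covariates. By Theorem 1, whenever $\kappa<1+\gamma/d$ there are marginals on which it requests $n^{1-o(1)}$ labels, whatever $\eta$ is. By (2.2), when labels are redundant Algorithm 1 requests fewer than $n^{2\alpha/(2\alpha+d)}$. That is the number of labels an optimally tuned $k$-NN rule on the pool uses for a single prediction.

### 3.3 The Procedure

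**Partitions.** Order the pool by farthest-first traversal [6]. That is, $z_1$ is the first pool point, and $z_{N+1}$ is a pool point farthest from $Z_N=\{z_1,\dots,z_N\}$, at distance $r_N$. A *level* is a power of two $N\le n/\ell^2$. For a *center* $z\in Z_N$, let $B^N_z=B(z,r_N/3)$.

At the top level, $\pi_N(x)$ is the point of $Z_N$ nearest to $x$. At lower levels, it is the point of $Z_N$ nearest to $\pi_{2N}(x)$. Distance ties are always broken by index. Thus $\pi_N\circ\pi_{N'}=\pi_N$ for $N\le N'$.

**Base classifier.** Given a labeled sample $\mathcal S$, let $\hat\eta_k$ be its $k$-NN regression estimate. The classifier $\mathrm{NN}[\mathcal S]$ predicts $\mathbf 1\{\hat\eta_k(x)>1/2\}$ for the smallest $k$ with $|\hat\eta_k(x)-1/2|>\ell/\sqrt k$. It predicts $0$ if there is no such $k$. This is a version of the rules in [2, 9].

**Source data.** Split the labeled source sample into halves $\mathcal S_1,\mathcal S_2$. From $\mathcal S_2$ form $2\ell^2$ disjoint batches of size $m=\lfloor|\mathcal S_2|/(2\ell^2)\rfloor$. At level $N$, let $\hat p_z$ be the fraction of the unlabeled source sample that lies in $B_z^N$. Reset it to $0$ if that ball holds fewer than $\ell^2$ such points. If $\nu=\infty$, let $\hat p_z=P_X(B^N_z)$.

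> **Algorithm 1 (Test before labeling).**
>
> **Pilot.** Call a level $N$ *covered* if every $B_z^N$ contains at least $n/N$ points of $\mathcal S_1$. If level $1$ is not covered, raise an alarm and go to Output. Otherwise let $N^*$ be the largest level such that all levels up to it are covered. Let $f(x)$ be the average label of $\mathcal S_1$ in $B^{N^*}_{\pi_{N^*}(x)}$, and let $\epsilon=\ell\sqrt{N^*/n}$.
>
> **Tests.** For each level $N>N^*$ and each $u\in\{\frac12,\frac14,\dots\}$, put $\tau=\ell^4N/n$ and $q=\tau/u^2$. If $q\le1/2$ and some $z\in Z_N$ has $|f(z)-1/2|\le8u$, do the following.
>
> 1. Let $G=\{z\in Z_N:|f(z)-1/2|\le10u\}$. Add as few other centers as needed to make $|G|\ge Nu^{\bar\beta}$, where $u^\infty=0$. Let $\lambda=m\min_{z\in G}\hat p_z$.
> 2. *Source test, used if $\lambda\sqrt{|G|}\ge\ell/\tau$.* For each batch $j$ and each $z\in G$, compute
> $$V^j_z=\frac1{m\hat p_z}\sum_{i\in\text{batch }j}\mathbf 1\{X_i\in B^N_z\}\,(Y_i-f(z)).$$
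> Raise an alarm if the median of $\langle V^{2j-1},V^{2j}\rangle/|G|$ over $j\le\ell^2$ exceeds $\tau/10$.
> 3. *Target test, used otherwise.* Draw $\lceil\ell^2/q\rceil$ centers independently and uniformly from $G$. For each drawn $z$, request the labels of its $\ell^2/u^2$ nearest pool points. Raise an alarm if their average differs from $f(z)$ by more than $u/2$.
>
> **Output.** If there was an alarm, label the whole pool and return $\mathrm{NN}$ on all labeled data. Otherwise predict $\mathbf 1\{f(x)>1/2\}$ where $|f(x)-1/2|>2\epsilon$, and $\mathrm{NN}[\mathcal S_1](x)$ elsewhere.

A target test at level $N$ requests at most $2n/N$ labels.

## 4. Lower Bound Analysis

We use Pinsker's inequality, the chain rule for KL-divergence, and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le6(p-p')^2$ for $p'\in[\frac14,\frac34]$. The learner's *record* consists of its samples, its internal randomness and the labels it receives.

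### 4.1 Common Construction

Fix $s\in(0,1)$ and a small $\xi\in(0,s/3)$. Set
$$r=\lceil n^{(1-s)/d}\rceil^{-1},\qquad a=\frac{d(s/2-\xi)}{1-s},\qquad t=r^a\asymp n^{-s/2+\xi}.$$
Our choices of $s$ will ensure $a\le1$. We have
$$nt^{2+d/a}=nt^2r^d\asymp n^{2\xi},\qquad n_Pr^{d+\gamma}t^2\asymp n^{\kappa-1-(1-s)\gamma/d+2\xi}. \tag{4.1}$$
By the first relation, $t$ exceeds the target rate $n^{-a/(2a+d)}$ by a power of $n$. So, on a class with smoothness $a$ and noise parameter $\beta$, an adaptive learner has expected excess error $o(t^{1+\beta})$.

**Marginal $Q_X$.** Partition $[0,1]^d$ into cubic cells $c$ of side $r$, with centers $z_c$. The *core* of $c$ is $B(z_c,r/6)$. Let $Q_X$ be uniform on the union of the cores, so each core has mass $r^d$.

The density $3^d$ gives the upper bound in (R). For the lower bound, take a ball of radius $u\le1$ centered in a core. If $u\le2r$, it meets that core in volume $\gtrsim u^d$. If $u>2r$, it contains $\gtrsim(u/r)^d$ whole cells.

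**Marginal $P_X$.** Take weights $v_c\in[0,r^{-\gamma}]$. Put mass $v_cr^{d+\gamma}$ uniformly on the core of $c$, and mass $r^d-v_cr^{d+\gamma}$ at a fixed point at distance $2r/5$ from $z_c$. Every cell then has source mass $r^d$.

If all $v_c\ge1$, then (T) holds with a constant depending only on $d$ and $\gamma$. For radii at most $2r$, use $P_X\ge r^\gamma Q_X$. For larger radii, count whole cells.

**Bumps.** Let $\varphi_c(x)=\min\{1,(2-6\|x-z_c\|/r)_+\}$. This equals $1$ on the core of $c$, and vanishes on all other cores and at all source atoms. For $|\theta_c|\le1$, the function $t\sum_c\theta_c\varphi_c$ is bounded by $t$ and is $(6t/r)$-Lipschitz. It is therefore $a$-Hölder with constant $6$.

### 4.2 Proof of Theorem 1

Since $\kappa<1+\gamma/d$, we can take $s$ and $\xi$ so small that $a\le1$, $2\xi<\zeta$ and $n_Pr^{d+\gamma}t^2\to0$. Let $v\equiv1$. Let $\mathbb P_0$ be the law of the record when $\eta\equiv1/2$, and $\mathbb P_{c,\pm}$ its law when $\eta=1/2\pm t\varphi_c$.

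The latter problems satisfy $Q_X(0<g\le u)=t^{d/a}\mathbf 1\{u\ge t\}$. They lie in a fixed class $\mathcal T^{\rm tie}$ with smoothness $a$ and $\beta=d/a$. So the learner's expected excess error on them is $o(tr^d)$, uniformly in $c$.

Mislabeling half of the core of $c$ costs $tr^d$. Hence the event that $\hat h=1$ on at least half of this core has probability tending to $1$ under $\mathbb P_{c,+}$ and to $0$ under $\mathbb P_{c,-}$. One of these two laws is therefore at total variation distance at least $1/3$ from $\mathbb P_0$. For that sign,
$$\tfrac29\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{c,\pm})\le6t^2\big(n_Pr^{d+\gamma}+\mathbb E_0L_c\big),$$
where $L_c$ counts the requests in $c$. Thus $\mathbb E_0L_c\gtrsim t^{-2}$ for every $c$. Summing over cells gives $\mathbb E_0L\gtrsim r^{-d}t^{-2}\asymp n^{1-2\xi}$. ∎

### 4.3 Proof of Theorem 2

The classes shrink as $\beta$ grows, so we may take $\beta=b$. Fix $0<s<\Lambda$. By (2.2) and (4.1), we have $a<\alpha$, and $n_Pr^{d+\gamma}t^2\to0$ for small $\xi$.

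Let $K=\lfloor n^{s-3\xi}\rfloor$, so that $Kt^2\to0$. The *stopped record* keeps only the first $K$ requested labels. It determines the event $E=\{L\le K\}$, and on $E$ it determines $\hat h$.

**Conditional distributions.** Define
$$\eta_0(x)=\tfrac12+\max\{t,\tfrac14\|x\|^{d/b}\},$$
with $\eta_0\equiv\frac12+t$ if $b=0$. Since $d/b\ge\alpha$, this function is $\alpha$-Hölder.

The *patch* is the set of cells contained in $[0,t^{b/d}]^d$. It has $M\asymp t^br^{-d}$ cells, and $M\to\infty$ because $ab<d$. On the patch, $\eta_0=\frac12+t$. For $\theta_c\in\{-1,0,1\}$, let
$$\eta_\theta=\eta_0+2t\sum_{c\in\text{patch}}\theta_c\varphi_c .$$

**Noise condition.** Every $\eta_\theta$ has $g\ge t$ on $\mathcal X_Q$. For $u\ge t$, the set $\{g\le u\}$ lies in $[0,(4u)^{b/d}]^d$, which has $Q_X$-mass $\lesssim u^b$. So (N) holds with exponent $b$.

Consequently $\eta_0$, with all $v_c\ge1$, gives a problem in $\mathcal T(\alpha,b,\gamma,d,C)$, where $C$ does not depend on $n$, $s$ or $\xi$. Every $\eta_\theta$, with any $v$, gives a problem in a fixed class $\mathcal T(a,b,\infty,d,C')$.

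**Two priors.** We compare two mixtures. Under $\mathbb P_0$, we have $\eta=\eta_0$ and all $v_c\ge1$. Under $\mathbb P_1$, the weights $v$ determine a set $W$ of patch cells. The $\theta_c$ are independent uniform signs on $W$ and zero elsewhere. We require that $v_c\le1$ on $W$, and that $|W|\gtrsim M$ with probability tending to $1$.

**Lemma 1 (Rough problems force requests).** $\mathbb P_1(E)\to0$.

*Proof.* Fix $v$, a cell $c\in W$, and all signs other than $\theta_c$. The two resulting laws $\mathbb P_\pm$ of the stopped record satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim t^2(n_Pr^{d+\gamma}+K)\to0.$$
So, uniformly over $x$ in the core of $c$,
$$\mathbb P_+(E,\hat h(x)=0)+\mathbb P_-(E,\hat h(x)=1)\ge\tfrac12\big(\mathbb P_+(E)+\mathbb P_-(E)\big)-o(1).$$
Both events on the left are errors at a point where $g\ge t$. Integrate over the core, average over the other signs, sum over $W$, and average over $v$. This gives
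$$\mathbb E_1\mathcal E_Q(\hat h)\gtrsim Mtr^d\big(\mathbb P_1(E)-o(1)\big).$$
Now $Mtr^d\asymp t^{1+b}$, while adaptivity makes the left side $o(t^{1+b})$. ∎

**Lemma 2 (Reduction to the source).** *If the source data have total variation distance $o(1)$ under $\mathbb P_0$ and $\mathbb P_1$, then $\mathbb P_0(E)\to0$.*

*Proof.* Let $\mathbb P'$ draw the source data as in $\mathbb P_1$, but answer requests according to $\eta_0$. Then $\mathbb P'$ and $\mathbb P_0$ are at distance $o(1)$. Under $\mathbb P_1$, given everything seen so far, a new label at $x$ has mean within $2t$ of $\eta_0(x)$. By the chain rule, the stopped records satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P')\lesssim Kt^2\to0$. Now apply Lemma 1. ∎

We construct such priors for each of the two terms in $\Lambda$.

**Hidden holes: $s<\Lambda_1$.** Fix an integer $J\ge1$. Let the $v_c$ be i.i.d. $\mathrm{Binomial}(J,1/2)$, conditioned to be odd under $\mathbb P_0$ and even under $\mathbb P_1$. These weights are admissible for large $n$, since $\gamma>0$. Let $W$ be the set of patch cells with $v_c=0$. Then $|W|/M\to2^{1-J}$ in probability.

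The cores in $W$ have no source mass, so source labels follow $\eta_0$ under both priors. We need only compare the $n'=n_P+n_U$ source covariates.

The assignment of these points to cells has the same law for every $v$. Condition on it. The cells are then independent. Given $v_c=v$, the $j$ points in cell $c$ have law $F(v)=\mu_v^{\otimes j}$, where $\mu_v$ puts mass $vr^\gamma$ on the core and the rest on the atom.

Let $\|\cdot\|_1$ be the total variation norm of a signed measure. The map $v\mapsto\mu_v$ is affine, and its derivative has norm $2r^\gamma$. By the product rule, for $v\in[0,J]$,
$$\|F^{(J)}(v)\|_1\le(j)_J\,(2r^\gamma)^J,\qquad\text{where }(j)_J=j(j-1)\cdots(j-J+1).$$
Up to sign, the two mixtures of $F(v)$ differ by
$$2^{1-J}\sum_{v=0}^J(-1)^{J-v}\binom JvF(v)=2^{1-J}\int_{[0,1]^J}F^{(J)}(y_1+\dots+y_J)\,dy .$$
Their total variation distance is therefore at most $(j)_Jr^{\gamma J}$. Since $j\sim\mathrm{Binomial}(n',r^d)$, we have $\mathbb E(j)_J\le(n'r^d)^J$. Summing over cells bounds the distance between the source data by
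$$r^{-d}\,(n'r^{d+\gamma})^J.$$
The condition $s<\Lambda_1$ says that $n'r^{d+\gamma}$ decays as a power of $n$. So the bound tends to $0$ for a large enough fixed $J$.

**Hidden oscillations: $s<\Lambda_2$.** Let $v\equiv1$ under both priors, so that $P_X$ may be revealed. Let $W$ be the whole patch.

Condition on the source covariates. The cells are independent. Consider a patch core holding $j$ labeled points, and put $p=\frac12+t$ and $y=4t^2/(p(1-p))$. Their labels have law $\mathrm{Ber}(p)^{\otimes j}$ under $\mathbb P_0$, and the equal mixture of $\mathrm{Ber}(p\pm2t)^{\otimes j}$ under $\mathbb P_1$. The chi-square divergence of the latter from the former satisfies
$$1+\chi^2=\frac{(1+y)^j+(1-y)^j}2=\sum_{i\ge0}\binom j{2i}y^{2i}\le e^{j(j-1)y^2/2}.$$
Use $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathbb E\,j(j-1)\le(n_Pr^{d+\gamma})^2$. The KL-divergence between the source data is at most of order
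$$M\,(n_Pr^{d+\gamma}t^2)^2\asymp n^{2(Ds-A)+(b+4)\xi}.$$
Since $s<A/D$, this tends to $0$ for small $\xi$.

**Concluding.** In either case, Lemma 2 gives $\mathbb P_0(L>K)\to1$. Since $\mathbb P_0$ is a mixture over $\mathcal T(\alpha,b,\gamma,d,C)$, the same holds for some sequence of problems in that class. Choosing $s$ and $\xi$ with $s-3\xi>\Lambda-\zeta$ finishes the proof. ∎

## 5. Upper-bound Analysis

Fix a class with $\beta\le\bar\beta$. Every union bound below is over polynomially many events. Failures of w.h.p. events contribute less than any power of $n$ to the expected error.

### 5.1 Supporting Lemmas

**Lemma 3 (Partitions).** *W.h.p., the following hold at every level $N$.*

1. *We have $r_N\asymp N^{-1/d}$, and $\rho(x,\pi_N(x))\lesssim N^{-1/d}$ for all $x\in\mathcal X_Q$. In particular, each cell $\pi_N^{-1}(z)$ has $Q_X$-mass $\lesssim1/N$.*
2. *The balls $B^N_z$ are disjoint. Each has $Q_X$-mass $\gtrsim1/N$ and contains $\gtrsim n/N$ pool points. If $\gamma<\infty$, each has $P_X$-mass $\gtrsim N^{-1-\gamma/d}$.*

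*Proof.* Fix a small $c_0>0$. W.h.p., every ball $B(x,r)$ with $x\in\mathcal X_Q$ and $c_0(\ell^2/n)^{1/d}\le r\le1$ contains $\gtrsim nr^d$ pool points. To see this, choose a dyadic $r'\in(r/4,r/2]$. The ball contains a ball of radius $r'$ centered in a fixed maximal $r'$-separated subset of $\mathcal X_Q$. By (R), that subset has $\lesssim r'^{-d}$ points, so Chernoff's bound and a union bound apply.

The points of $Z_N$ are at least $r_N$ apart. This gives disjointness, and then (R) gives $r_N\lesssim N^{-1/d}$.

For the reverse bound, let $r=(4CN)^{-1/d}/2$. The balls $B(z,2r)$, $z\in Z_N$, have total mass at most $1/4$, so they miss some $x\in\mathcal X_Q$. The ball $B(x,r)$ contains a pool point, and hence $r_N>r$.

Every $x\in\mathcal X_Q$ is within $r$ of the pool, and so within $2r_N$ of $Z_N$. Summing a geometric series along the chain that defines $\pi_N$ proves part 1.

The bounds on $Q_X$-mass and pool counts in part 2 now follow. Finally, the points where (T) holds are dense in $\mathcal X_Q$. Apply (T) with radius $r_N/6$ at such a point within $r_N/6$ of $z$. ∎

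By (H), there is a constant $C_1\ge1$ such that
$$\omega_N:=C_1N^{-\alpha/d}$$
bounds $|\eta(x)-\eta(z)|$ whenever $x\in B_z^N$, or $x\in\mathcal X_Q$ and $\pi_N(x)=z$. Hoeffding's inequality then gives, w.h.p.,
$$|f-\eta|\le\omega_{N^*}+\epsilon\quad\text{on }\mathcal X_Q. \tag{5.1}$$

The balls are independent of the source data, and $n/N\ge\ell^2$. So Chernoff's bound gives, w.h.p.,
$$N\text{ is not covered and }\gamma<\infty\ \Longrightarrow\ n_P\lesssim nN^{\gamma/d}, \tag{5.2}$$
$$\hat p_z>0\ \Longrightarrow\ \tfrac12\le \frac{P_X(B^N_z)}{\hat p_z}\le2,\qquad\quad \hat p_z=0\ \Longrightarrow\ P_X(B^N_z)\le\frac{2\ell^2}{n_U}. \tag{5.3}$$

**Lemma 4 (Base classifier).** *Condition on the covariates. Suppose $B(x,r)$ contains at least $k$ points of $\mathcal S$, and $g(x)>Cr^\alpha+2\ell/\sqrt k$. Then $\mathrm{NN}[\mathcal S](x)=h^*(x)$ w.h.p.*

*Proof.* By Hoeffding's inequality, w.h.p. every $\hat\eta_j(x)$ is within $\ell/\sqrt j$ of its conditional mean. For $j\le k$, that mean is within $Cr^\alpha$ of $\eta(x)$. So the rule stops at some $j\le k$. At that $j$, the estimate, its mean and $\eta(x)$ all lie on the same side of $1/2$. ∎

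Apply this with $r=\delta^{1/\alpha}$, where $\delta$ is $\delta_Q$ or (if $\gamma<\infty$) $\delta_P$. For $Q_X$-almost every $x$, the ball contains w.h.p. $\gtrsim\delta^{-2}$ points of the corresponding sample. By (N),
$$\mathbb E\,\mathcal E_Q(\mathrm{NN}[\mathcal S_1])\lesssim(\ell\delta_P)^{1+\beta},\qquad \mathbb E\,\mathcal E_Q(\mathrm{NN}[\text{all data}])\lesssim\big(\ell(\delta_P\wedge\delta_Q)\big)^{1+\beta}. \tag{5.4}$$

### 5.2 Analysis of the Tests

In the test at $(N,u)$, call a center $z\in G$ *bad* if $|\eta(z)-f(z)|>u$. Since $q\le1/2$, every tested pair has
$$u\ge\ell^2\sqrt{N/n}\ge\ell\epsilon. \tag{5.5}$$

**Lemma 5.** *W.h.p., every test has the following two properties.*

1. *If $\omega_N\le u/8$ and more than $q|G|$ centers are bad, it raises an alarm.*
2. *If $\omega_{N^*}\le\epsilon$, it raises no alarm.*

*Proof.* In the situation of part 2, (5.1) gives $|\eta-f(z)|\le3\epsilon$ on each $B_z^N$.

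*Target test.* The number of neighbors is $\ell^2/u^2=qn/(\ell^2N)$. By Lemma 3, they all lie in $B^N_z$. By Hoeffding's inequality, w.h.p. their average label is within $u/8$ of its conditional mean, simultaneously for all $(N,u,z)$.

In part 1, a bad center is drawn with probability at least $1-e^{-\ell^2}$. Its average differs from $f(z)$ by more than $3u/4$. In part 2, every average is within $3\epsilon+u/8<u/2$ of $f(z)$, by (5.5).

*Source test.* Condition on everything except $\mathcal S_2$. The vectors $V^j$ are i.i.d., with mean $\mu$ given by
$$\mu_z=\frac{P_X(B^N_z)}{\hat p_z}\Big(\mathbb E_P[\eta(X)\mid X\in B^N_z]-f(z)\Big).$$
The balls are disjoint, so each observation affects at most one coordinate, and its second-moment matrix is diagonal. By (5.3), the covariance $\Sigma$ of $V^j$ satisfies $\Sigma\preceq(2/\lambda)I$.

The statistic $T=\langle V^1,V^2\rangle/|G|$ has mean $H=\|\mu\|_2^2/|G|$. Using $\lambda\sqrt{|G|}\ge\ell/\tau$,
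$$\operatorname{Var}T=\frac{\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu}{|G|^2}\le\frac4{\lambda^2|G|}+\frac{4H}{\lambda|G|}\le\frac{4(H+\tau)^2}{\ell}.$$
By Chebyshev's inequality, $|T-H|\le(H+\tau)/100$ with probability at least $3/4$. The median of $\ell^2$ independent copies satisfies the same bound w.h.p.

In part 1, each bad center has $|\mu_z|\ge7u/16$. So $H\ge q(7u/16)^2>\tau/6$, and the median exceeds $\tau/10$. In part 2, $H\le36\epsilon^2\le36\tau/\ell^2$, and the median is below $\tau/10$. ∎

### 5.3 Proof of Theorem 3: Classification Rates

By (5.4), the event that there is an alarm contributes at most the claimed rate. Suppose there is no alarm. Let $N_Q$ be the largest power of two that is at most $n^{d/(2\alpha+d)}$. We distinguish two cases, both determined by the covariates.

**Case 1: $\omega_{N^*}\le\epsilon$.** By (5.1), the prediction made from $f$ is correct on $\mathcal X_Q$ wherever it is used. So $\hat h$ errs only where $\mathrm{NN}[\mathcal S_1]$ does, and (5.4) gives the bound $(\ell\delta_P)^{1+\beta}$.

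For the bound in $\delta_Q$, use the covered level $N=N^*\wedge N_Q$. Every $x\in\mathcal X_Q$ has at least $n/N$ points of $\mathcal S_1$ within distance $O(N^{-1/d})$. Moreover
$$\omega_N+\ell\sqrt{N/n}\lesssim\ell\delta_Q.$$
This is immediate if $N=N_Q$, and follows from $\omega_{N^*}\le\epsilon$ if $N=N^*$. Lemma 4 and (N) then give the bound $(\ell\delta_Q)^{1+\beta}$.

**Case 2: $\omega_{N^*}>\epsilon$.** Here $N^*=o(N_Q)$. Thus $\epsilon\le\ell\delta_Q$, and $2N^*\le N_Q$ is a level that is not covered. By (5.2), $\delta_Q\lesssim\delta_P$, which is also trivially true if $\gamma=\infty$. It suffices to prove the bound in $\delta_Q$.

By (N), points with $g\le\ell^2\delta_Q$ contribute $\lesssim(\ell^2\delta_Q)^{1+\beta}$. We bound the remaining errors in three steps.

*Each remaining error lies in the cell of a bad center.* Let $x\in\mathcal X_Q$ be misclassified, with $g(x)>\ell^2\delta_Q\ge\ell\epsilon$. Either $f(x)$ is on the wrong side of $1/2$, or $|f(x)-1/2|\le2\epsilon$. In both cases,
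$$R:=|\eta(x)-f(x)|\ge\tfrac12\max\{g(x),|f(x)-1/2|\}.$$
Choose the dyadic $u$ with $2u<R\le4u$. Then
$$g(x)\le8u,\qquad|f(x)-1/2|\le8u,\qquad\epsilon\le\ell^2\delta_Q/8\le u<1/2.$$
Let $N$ be the smallest power of two with $\omega_N\le u/8$. Then $u^{-d/\alpha}\le N\lesssim u^{-d/\alpha}$. Since $2+d/\alpha\ge3$,
$$q=\frac{\ell^4N}{nu^2}\lesssim\ell^4\Big(\frac{\delta_Q}u\Big)^{2+d/\alpha}\lesssim\ell^{-2}. \tag{5.6}$$
In particular, $q\le1/2$ and $N$ is a level. Also $N>N^*$, since otherwise (5.1) would give $R\le u/8+\epsilon<2u$.

The center $z=\pi_N(x)$ therefore has $f(z)=f(x)$. So the test at $(N,u)$ is performed, and $z\in G$. Finally, $z$ is bad, because $|\eta(z)-f(z)|\ge R-u/8>u$.

*There are few bad centers.* There was no alarm, so by Lemma 5 at most $q|G|$ centers are bad. We claim that $|G|\lesssim Nu^\beta$.

If centers were added to $G$, then $|G|\le Nu^{\bar\beta}+1\le2Nu^\beta$, because $Nu^\beta\ge Nu^{d/\alpha}\ge1$. If none were added, consider the centers of $G$ that are not bad. They make up at least half of $G$, and $g\le12u$ on each of their balls. These balls are disjoint and have mass $\gtrsim1/N$, so (N) proves the claim.

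*Summing.* Each cell has mass $\lesssim1/N$. So the errors assigned to $u$ have mass $\lesssim qu^\beta$, and $g\le8u$ on them. By (5.6), their total contribution is
$$\lesssim\ell^4\delta_Q^{1+\beta}\sum_{\text{dyadic }u\ge\ell^2\delta_Q/8}\Big(\frac{\delta_Q}u\Big)^{1+d/\alpha-\beta}\lesssim\ell^2\delta_Q^{1+\beta},$$
since $\beta\le d/\alpha$. This proves the classification rate. ∎

### 5.4 Proof of Theorem 3: Labeling Complexity

Let $\kappa>\kappa_0$. We work on the w.h.p. events above.

**No alarm is raised.** If all levels are covered, there are no tests and $L=0$. By (5.2), this is the case when $\gamma=0$.

Otherwise, (5.2) shows that every uncovered level is $\gtrsim n^{1-s^*}$. So level $1$ is covered, and $N^*\gtrsim n^{1-s^*}$. This exceeds $N_Q$ by a power of $n$, and hence $\omega_{N^*}\le\epsilon$. By Lemma 5, there is no alarm.

Labels are therefore requested only by target tests. There are $O(\ell^2)$ tests. One at level $N$ costs at most $2w$ labels, where $w=n/N$ and $1\le w\lesssim n^{s^*}$.

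**The tested sets are large.** Fix a tested pair $(N,u)$, and take $z_0\in Z_N$ with $|f(z_0)-1/2|\le8u$. Let $r=(u/C)^{1/\alpha}$. By (H), (5.1) and (5.5), every center $z$ within $r$ of $z_0$ satisfies
$$|f(z)-1/2|\le8u+u+4\epsilon\le10u,$$
and so belongs to $G$.

If $r$ exceeds a large enough multiple of $N^{-1/d}$, the cells of these centers cover $\mathcal X_Q\cap B(z_0,r/2)$. By (R) and Lemma 3, there are then $\gtrsim Nu^{d/\alpha}$ of them. Otherwise $Nu^{d/\alpha}\lesssim1\le|G|$. Since also $|G|\ge Nu^{\bar\beta}$, (5.5) gives
$$|G|\gtrsim Nu^b\ge Nw^{-b/2}. \tag{5.7}$$

**When a target test is used.** There are two possibilities.

*(i) Some $\hat p_z$ is zero.* By (5.3) and Lemma 3, $n_UN^{-1-\gamma/d}\lesssim\ell^2$. Hence $w\lesssim\ell^2n^{\Lambda_1}$. This is impossible if $\nu>1+\gamma/d$, since then $\Lambda_1<0$.

*(ii) All $\hat p_z$ are positive.* By (5.3) and Lemma 3, $\lambda\gtrsim n_PN^{-1-\gamma/d}/\ell^2$. The source test was not used, so by (5.7),
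$$\ell>\lambda\sqrt{|G|}\,\tau\gtrsim\ell^2\,\frac{n_P}n\,N^{1/2-\gamma/d}w^{-b/4}\asymp\ell^2n^{-A}w^D .$$
Write $w=n^s$. Then $Ds<A$ and $0\le s\le s^*+o(1)$.

If $A>0$, this gives $w<n^{\Lambda_2}$. If $A\le0$, the affine function $s\mapsto Ds-A$ is nonnegative at $0$, and by (2.1) it is positive near $s^*$. It is then nonnegative on the whole range of $s$, so (ii) is impossible.

Every target test therefore costs $\lesssim\ell^2n^\Lambda$ labels, and $L\lesssim\ell^4n^\Lambda$. If $A\le0$ and $\nu>1+\gamma/d$, neither possibility occurs, and $L=0$. ∎

## Final Remarks

Detecting that the source suffices is a different problem from learning with the source, and it has its own thresholds in $\gamma$. Our upper-bounds hold up to logarithms and our lower-bounds up to arbitrarily small powers of $n$, so the exponents are exact while the lower-order factors are not.

Two cases are not covered. One is the regime (BCN) of [9], where target mass may be very uneven. The other is adaptation over classes with ties when $\beta$ is restricted to a known range $[0,\bar\beta]$ with $0<\bar\beta<\infty$.
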